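# Certifying Global Optimality in Pose Graph Optimization in Nearly-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we show that the semidefinite optimality certificate of pose graph optimization (PGO) can be checked in nearly-linear time. Consider any estimate with optimal translations, on any connected pose graph whose $m$ edges have bounded average length. In $\tilde O(m/\sqrt\epsilon)$ operations, our randomized method either confirms that the estimate is within a factor $1+O(\epsilon)$ of the global minimum or returns a direction of negative curvature of the certificate. The bound does not depend on the topology, the spectral gap or the noise level. The key fact is that the Lagrange multipliers of PGO split into geometric scales whose norms grow only as fast as their supports shrink. Furthermore, under an explicit noise bound, we both find and certify the global optimum in nearly-linear time.

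## 1 Introduction

Pose graph optimization (PGO) recovers $n$ poses from $m$ noisy relative measurements indexed by the edges of a graph. It is the back end of most systems for simultaneous localization and mapping (SLAM), and it is non-convex. Fan and Murphey [1] introduced generalized proximal methods for PGO and observed that they quickly come within a fraction of a percent of the global minimum. Their theory gives only convergence to critical points. To measure the relative error $(f-f^*)/f^*$, they had to compute $f^*$ with the slower solver that their methods were meant to replace. This raises the question of whether a relative error bound can be obtained about as cheaply as the estimate itself.

The standard tool for such bounds is Lagrangian duality [2–4]: an estimate is globally optimal if a sparse matrix $S$ built from it is positive semidefinite. Testing $S$ is often the dominant cost of certifiable estimation [5], and there are two approaches with running time guarantees. Sparse Cholesky factorization takes $O(n^{3/2})$ operations on planar graphs [7], $O(n^2)$ on 3D grids, and as long as dense factorization in general. Lanczos and accelerated power iterations [3, 4] take $\tilde O\big(m\sqrt{n\|S\|_2/(\epsilon f)}\big)$ operations to establish a relative error $\epsilon$ at objective value $f$. This grows like the inverse of the noise level, whereas the a priori guarantees that the certificate holds [3, 6] need the noise to shrink with a spectral gap. Preconditioned eigensolvers [5] work well in practice, but we know of no nearly-linear bound for them.

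In numerical linear algebra, graph Laplacians and connection Laplacians have nearly-linear time solvers [8–10], and their Schur complements can be sparsified [9, 11]. These results do not apply directly to PGO, where the coupling of rotations and translations destroys diagonal dominance. A similar coupling occurs in trusses, for which [12, 13] give superlinear bounds under geometric restrictions. In addition, $S$ may be indefinite, and even an exact solver for the positive definite data matrix does not precondition it (Section 5).

In this paper, we check the certificate to relative error $\epsilon$ in $\tilde O((m+\ell)/\sqrt\epsilon)$ operations, for every connected graph, all measurements and every estimate (Theorem 5). Here $\ell$ is the total edge length in the natural unit of the problem, so that $\ell=O(m)$ for a fixed sensor of bounded range. The method evaluates a generalized proximal operator of $S$. By rounding the estimated positions to nested grids and summing by parts, we split $S$ into levels such that level $k$ has norm $O(2^k)$ and involves about $2^{-k}\ell$ edges. A multirate iteration then visits level $k$ about $2^k$ times. We also use these tools to find the optimum at low noise (Theorem 6).

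Several ingredients are borrowed: randomly shifted grids [14], approximate Gaussian elimination [10, 11], and shift-and-invert eigenvalue computation [18]. The multirate iteration combines the extrapolation of [15] with the idea, found in sliding and multi-timescale methods [16, 17], of updating different operators at different rates.

The paper proceeds in the following order. Section 2 fixes notation, and Section 3 presents the multirate iteration. Section 4 formulates PGO and its certificate. Section 5 constructs the proximal operator, and Section 6 uses it for certification, which is the main result. Section 7 treats low noise and Section 8 concludes. Proofs are collected in Appendix A.

## 2 Notation

$\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_2$ is the operator norm. For a symmetric matrix $A$, we write $A(v)=v^\top Av$. The relation $A\approx_\delta B$ means $e^{-\delta}B\preceq A\preceq e^\delta B$.

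On a graph with edge weights $w_e>0$, let $(\partial u)_e=u_j-u_i$ for $e=(i,j)$, and let
$$\|y\|_w^2=\sum_e w_e\|y_e\|^2,\qquad \operatorname{dist}(y)=\min_u\|y-\partial u\|_w .$$
A *grounded Laplacian* is the Laplacian of a connected graph with one vertex, the ground, fixed at zero. Scalar operators act on vector-valued fields coordinate by coordinate.

Running times count expected operations in exact real arithmetic, and the dimension $d\ge2$ is fixed. "With high probability" means with any prescribed failure probability $p$. $\tilde O$ hides powers of the logarithms of the problem size, of inverse accuracies and of $1/p$. All linear maps below are computed by linear straight-line programs, so their transposes have the same cost up to a constant factor.

## 3 Multirate Generalized Proximal Methods

Let $I=\Pi_0\succeq\Pi_1\succeq\dots\succeq\Pi_J$ be coordinate projections. Consider a matrix $K=\sum_{k=0}^JK_k$ such that, for some $a\ge1$,
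$$K_k=\Pi_kK_k\Pi_k,\qquad \|K_k\|_2\le a2^k,\qquad \|K^{-1}\|_2\le a. \tag{1}$$
Suppose that applying $K_k$ costs $c_k\ge1+\operatorname{rank}\Pi_k$. An ordinary first-order method for $Kz=b$ applies every $K_k$ about $2^J$ times. Algorithm 1, stated for skew-symmetric $K_k$, gives each level its own proximal term and its own clock.

> **Algorithm 1. The MGPM Method**
>
> 1. Set $\eta=1/(4a)$, $\gamma_k=a2^{k+1}$ and $q=\lceil64a^2(J+1)\rceil$.
> 2. For each $k$, divide the steps $s=1,\dots,q2^J$ into consecutive windows $w=1,2,\dots$ of length $2^{J-k}$. Let $\bar z_{k,w}$ be the mean of $\Pi_kz^{(s)}$ over window $w$, with $\bar z_{k,0}=\bar z_{k,-1}=0$.
> 3. For each $s$, writing $w=w(k,s)$ for the level-$k$ window that contains $s$, let $z^{(s)}$ minimize
> $$\frac\eta2\|z\|^2-b^\top z+\sum_{k=0}^J\Big(z^\top K_k(2\bar z_{k,w-1}-\bar z_{k,w-2})+\frac{\gamma_k}2\|\Pi_kz-\bar z_{k,w-1}\|^2\Big).$$
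> 4. Return the mean $\bar z$ of all $z^{(s)}$.

**Theorem 1.** Assume (1). Then,

(a) if the $K_k$ are skew-symmetric, $\|\bar z-K^{-1}b\|\le\frac12\|K^{-1}b\|$;

(b) $\bar z$ is linear in $b$ and can be computed in $O\big(a^2(J+1)\sum_k2^kc_k\big)$ operations;

(c) for arbitrary $K_k$ and $\delta\le1/2$, a linear map within $\delta$ of $K^{-1}$ in operator norm can be applied at $O(\log(a/\delta))$ times this cost.

*Proof.* See Appendix A.1.

Part (c) needs no definiteness, which is essential for our application.

## 4 Problem Formulation

Let $(\mathcal V,\mathcal E)$ be a connected graph with oriented edges, measurements $(\tilde R_e,\tilde t_e)\in SE(d)$ and weights $\kappa_e,\tau_e>0$. For an estimate $X=[t_1\cdots t_n\ R_1\cdots R_n]\in\mathbb R^{d\times n}\times SO(d)^n$ and an edge $e=(i,j)$, the residuals are
$$E_e=R_i\tilde R_e-R_j,\qquad r_e=R_i\tilde t_e+t_i-t_j .$$
As in [1, 3], PGO asks for the minimum $f^*$ of
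$$F(X)=\frac12\sum_e\big(\kappa_e\|E_e\|^2+\tau_e\|r_e\|^2\big)=\frac12\operatorname{trace}(XMX^\top),$$
where $M\succeq0$ is sparse. The semidefinite relaxation minimizes $\frac12\operatorname{trace}(MZ)$ over all $Z\succeq0$ whose $n$ rotational diagonal blocks equal $I$. Its value is $f_{\rm SDP}\le f^*$, and it is *exact* if equality holds.

Fix an estimate $X$ with $F(X)>0$, since otherwise there is nothing to certify. The unit of length, the total length and the problem size are
$$h=\min_e\sqrt{\kappa_e/\tau_e},\qquad \ell=\frac1h\sum_{(i,j)\in\mathcal E}\|t_j-t_i\|,\qquad N=1+m+\ell .$$
Roughly, $h$ is the distance at which the angular error of a measurement causes a displacement as large as its translational error.

Let $\Lambda$ be block diagonal, with zero translational block and with the symmetric part of $R_i^\top\nabla_{R_i}F(X)$ as its $i$-th rotational block. The *certificate matrix* [3, 4] is
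$$S=M-\Lambda .$$
To obtain relative error bounds, we measure $S$ in a metric adapted to $X$. Put $g_i=\nabla_{t_i}F(X)$ and
$$\sigma_i=\sum_{e\ni i}\big(\kappa_e\|E_e\|^2+\tau_e\|r_e\|^2\big)+h\|g_i\|+\frac{F(X)}n,$$
$$D=\operatorname{diag}\{0,\sigma_1I,\dots,\sigma_nI\},\qquad H=M+D .$$

**Theorem 2.** Let $\epsilon\ge0$. Then,

(a) if $S+\epsilon H\succeq0$,
$$f^*\ge f_{\rm SDP}\ge(1-3d\epsilon)F(X)-\frac12\sum_i\|g_i\|\big(\|t_i-t_1\|+d\epsilon h\big); \tag{2}$$

(b) if $F(X)=f_{\rm SDP}$, then $S\succeq0$.

*Proof.* See Appendix A.2.

Part (b) is the usual optimality condition [3]. The sum in (2) vanishes when the translations are optimal for the rotations, as they are for every iterate of GPM-PGO\* and AGPM-PGO\* in [1].

## 5 The Generalized Proximal Operator for the Certificate

In this section, we show how to evaluate
$$\arg\min_{v'}\ S(v')+2\mu H(v'-v)=2\mu(S+2\mu H)^{-1}Hv . \tag{3}$$

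We write test vectors in the world frame of $X$, as $v=(u_1,\dots,u_n,R_1^\top x_1,\dots,R_n^\top x_n)$ with $u_i\in\mathbb R$ and $x_i\in\mathbb R^d$. Then
$$M(v)=M_R(x)+\|Tx-\partial u\|_\tau^2, \tag{4}$$
in which
$$M_R(x)=\sum_e\kappa_e\|R_j^\top(x_i-x_j)+E_e^\top x_i\|^2,\qquad (Tx)_e=x_i^\top(t_j-t_i+r_e).$$
The forms $\Lambda$ and $D$ depend only on $x$. Adding a constant to $u$ changes none of the forms, so we set $u_1=0$, which makes $H$ positive definite. On the pose graph, $\operatorname{dist}$ always refers to the weights $\tau$. Finally, let
$$L(x)=\sum_e\kappa_e\|x_j-x_i\|^2,\qquad P=L+D .$$
The matrix $P$ is a grounded Laplacian, whose ground is joined to each pose $i$ with weight $\sigma_i$.

The multipliers need not be bounded by a constant multiple of $H$. For example, take unit weights, identity rotations and $t_i=i\mathbf e_1$. Let the edges $(i,i+1)$ measure $(1-\frac1n)\mathbf e_1$, and let one edge $(1,n)$ measure $(n-1+\frac1n)\mathbf e_1$. This $X$ is a critical point. For $x_i=\sin\frac{2\pi(i-1)}{n-1}\,\mathbf e_1$ and the best $u$, we have $H(v)=O(1/n)$, while $S(v)\to\frac12$. Thus $H^{-1}S$ has eigenvalues of order $n$. The next theorem shows that the large part of $\Lambda$ always lives on few edges.

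**Theorem 3.** Let $J=\lceil\log_2N\rceil$ and $a_0=4\sqrt d+2$. In $\tilde O(N)$ operations, one can find edge sets $\mathcal E=\mathcal E_0\supseteq\dots\supseteq\mathcal E_{J+1}=\emptyset$ and decompositions $T=\sum_{k=0}^JT_k$ and $\Lambda=\sum_{k=0}^J\Lambda_k$ with the following properties. Let $\mathcal V_k$ be the set of endpoints of $\mathcal E_k$, and let $m_k=1+|\mathcal E_k|$. Then,

(a) $\sum_k2^km_k=O(N\log N)$;

(b) $T_k$ and $\Lambda_k$ have $O(m_k)$ nonzero entries and depend only on $x|_{\mathcal V_k}$, and $T_kx$ vanishes outside $\mathcal E_k$;

(c) $\operatorname{dist}(T_kx)\le a_02^kP(x)^{1/2}$ and $|\Lambda_k(x)|\le a_02^kP(x)$;

(d) $\frac13P\preceq M_R+D\preceq3P$.

*Proof.* See Appendix A.3.

We isolate the structure that the solver needs. Let $x_i$ and $u_i$ have any fixed dimensions, with $u_1=0$. Let $P$ be any grounded Laplacian on the poses with $O(m)$ edges, whose ground is an extra vertex or pose 1. We call
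$$A(x,u)=B(x)+\|Tx-\partial u\|_\tau^2$$
*admissible* if there is a constant $a\ge1$ for which two conditions hold. First, $T$ and $B$ are given with decompositions satisfying Theorem 3(a)–(c), with $B_k$ and $a$ in place of $\Lambda_k$ and $a_0$. Second,
$$A(x,u)\ge a^{-1}\big(P(x)+\|Tx-\partial u\|_\tau^2\big). \tag{5}$$
The form $B$ may be indefinite.

**Theorem 4.** Let $0<\delta\le1/2$. Then,

(a) if $A$ is admissible, a symmetric linear map $G\approx_\delta A^{-1}$ can be constructed with high probability, and applied, in $\tilde O(N)$ operations;

(b) if $\mu\ge1$ and $S+\mu H\succeq0$, then $(S+2\mu H)/(1+2\mu)$ is admissible with a constant that depends only on $d$.

*Proof.* See Appendix A.4.

## 6 Generalized Proximal Methods for Certification

The top eigenvector of the operator (3) minimizes $S(v)/H(v)$. Theorem 4 evaluates (3) only when $S+\mu H\succeq0$ is already known. We therefore start from a value of $\mu$ for which this is automatic, and let each round justify the next. Write $H=C^\top C$, where the sparse matrix $C$ stacks the weighted residuals in (4) and $D^{1/2}$.

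> **Algorithm 2. The CERT-PGO Method**
>
> **Input:** an estimate $X$ and $\epsilon\in(0,\frac12]$.
>
> 1. Let $\mu_0$ be the least power of two that is at least $6a_02^J$.
> 2. For $\mu=\mu_0,\mu_0/2,\dots,1$:
>    - Construct $G\approx_{\epsilon/12}(S+2\mu H)^{-1}$ by Theorem 4.
>    - Run $\tilde O(\epsilon^{-1/2})$ Lanczos steps on $CGC^\top$ from a random start, and let $w$ be the top unit Ritz vector.
>    - Set $v=GC^\top w$. If $S(v)<-\frac\epsilon2H(v)$, **reject** and return $v$.
> 3. **Accept** and return the lower bound (2).

**Theorem 5.** For every connected pose graph, all measurements and weights, and every estimate $X$ with $F(X)>0$,

(a) CERT-PGO takes $\tilde O((m+\ell)/\sqrt\epsilon)$ operations;

(b) with high probability, it accepts only if $S+\epsilon H\succeq0$, in which case (2) holds;

(c) it always accepts if $S+\frac\epsilon2H\succeq0$, and in particular if $X$ is a global minimizer and the relaxation is exact.

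*Proof.* See Appendix A.5.

Since $H\succeq D$, part (c) covers every estimate for which $S$ becomes positive semidefinite after adding $\epsilon F(X)/(2n)$ to its rotational diagonal. On rejection, $v$ is a direction of negative curvature of the kind used by the Riemannian staircase [3, 4].

*Remark.* A better dependence on $\epsilon$ would improve on the Lanczos bound for general sparse matrices. Let $A$ be symmetric with absolute row sums at most 1, and let $A'=\left[\begin{smallmatrix}A&-A\\-A&A\end{smallmatrix}\right]$. For each nonzero $A'_{ij}$ with $i<j$, create a planar measurement with $\kappa=\tau=|A'_{ij}|$, $\tilde t=0$ and $\tilde R=-\operatorname{sign}(A'_{ij})I$. At $R_i=I$ and $t_i=0$, we have $\ell=0$ and $\|H\|_2=O(1)$, and the rotational block of $S$ is $A'\otimes I$. Running the test on each connected component therefore distinguishes $A\succeq0$ from $\lambda_{\min}(A)<-c'\epsilon$, for an absolute constant $c'$.

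## 7 Generalized Proximal Methods for PGO with Low Noise

In this section, we also compute the estimate. We assume a fixed sensor, in the sense that $1\le\tau_e\le\kappa_e\le\beta$ and $\|\tilde t_e\|\le\beta$ for a constant $\beta$. Let $\Delta$ be the hop diameter of the graph. Let $\rho$ be one plus the largest effective resistance to pose 1, with conductances $\kappa_e$.

For arbitrary matrices $R=(R_i)$, let $\operatorname{res}(R)$ be the weighted residual vector after the translations have been optimized out. It is linear in $R$, and $\|\operatorname{res}(R)\|^2=2\min_tF$. Let $R^{(0)}$ be the chordal initialization [20]. For skew-symmetric fields $\Omega=(\Omega_i)$ with $\Omega_1=0$, define
$$\varphi(\Omega)=\tfrac12\|\operatorname{res}(e^\Omega R^{(0)})\|^2,\qquad Q(\Omega)=\|\operatorname{res}(\Omega R^{(0)})\|^2,$$
where products and exponentials are taken pose by pose. We take proximal steps in the metric $Q$, in place of the block-diagonal metric of [1]:
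$$\Omega^{(0)}=0,\qquad \Omega^{(k+1)}=\Omega^{(k)}-Q^{-1}\nabla\varphi(\Omega^{(k)}). \tag{6}$$

**Theorem 6.** There is a constant $c=c(d,\beta)>0$ such that, on every connected pose graph with $0<f^*\le c/(\rho\Delta^2)$,

(a) the relaxation is exact, and the minimizer is unique up to a rigid motion;

(b) with high probability, (6) yields an estimate with $F(X)\le(1+\epsilon)f^*$ in $\tilde O(m)$ operations, including the initialization;

(c) CERT-PGO accepts this estimate in $\tilde O(m/\sqrt\epsilon)$ operations and returns a lower bound of at least $(1-4d\epsilon)F(X)$.

Here $\tilde O$ also hides powers of $\log(2+1/f^*)$.

*Proof.* See Appendix A.6.

The hypothesis is a noise bound, because $f^*$ is at most the objective value of the ground truth. It becomes restrictive on large graphs, and we do not claim that it is sharp. Theorem 5 needs no such hypothesis.

## 8 Conclusions

We have shown that the duality certificate of PGO can be checked to any fixed relative accuracy in time nearly linear in the size and length of the pose graph, whatever its topology and noise. At low noise, the global optimum can be found within the same bound. The results are theoretical: we have not implemented the methods, optimized the logarithmic factors or analyzed rounding errors. It remains open whether the optimum can be found in nearly-linear time whenever the relaxation is exact.

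## A Proofs

### A.1 Proof of Theorem 1

**Proof of (a).** Let $z^*=(\eta I+K)^{-1}b$. Since $K$ is skew-symmetric, $\|(\eta I+K)z\|\ge\|Kz\|$ for all $z$. Hence $\|z^*\|\le\|K^{-1}b\|$, and
$$\|z^*-K^{-1}b\|=\eta\|(\eta I+K)^{-1}K^{-1}b\|\le\tfrac14\|K^{-1}b\| .$$
It remains to show that $\|\bar z-z^*\|\le\frac14\|z^*\|$.

Put $e^{(s)}=z^{(s)}-z^*$ and $e_{k,w}=\bar z_{k,w}-\Pi_kz^*$. The optimality condition of step $s$ is
$$\eta e^{(s)}+\sum_k\Big(K_k(2e_{k,w-1}-e_{k,w-2})+\gamma_k(\Pi_ke^{(s)}-e_{k,w-1})\Big)=0 .$$
We take the inner product with $e^{(s)}$ and sum over $s$.

Fix $k$. Write $e_w=e_{k,w}$ and $y_w=e_w-e_{w-1}$, so that $e_0=-\Pi_kz^*$ and $y_0=0$, and let $r$ be the last window. We have $2e_{w-1}-e_{w-2}=e_w+y_{w-1}-y_w$ and $e_w^\top K_ke_w=0$. The mean of $\|\Pi_ke^{(s)}\|^2$ over window $w$ is at least $\|e_w\|^2$. Level $k$ therefore contributes at least $2^{J-k}$ times
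$$\begin{aligned}&\sum_{w=1}^r\big(e_w^\top K_k(y_{w-1}-y_w)+\gamma_ke_w^\top y_w\big)\\&\quad=-e_r^\top K_ky_r+\sum_wy_w^\top K_ky_{w-1}+\frac{\gamma_k}2\Big(\|e_r\|^2-\|e_0\|^2+\sum_w\|y_w\|^2\Big).\end{aligned}$$
As $\|K_k\|_2\le\gamma_k/2$, the first two terms on the right total at least $-\frac{\gamma_k}4\|e_r\|^2-\frac{\gamma_k}2\sum_w\|y_w\|^2$. The whole expression is thus at least $-a2^k\|z^*\|^2$. Summing over $k$ gives
$$\eta\sum_s\|e^{(s)}\|^2\le(J+1)a2^J\|z^*\|^2 .$$
By convexity, $\|\bar z-z^*\|^2\le4a^2(J+1)\|z^*\|^2/q\le\|z^*\|^2/16$.

**Proof of (b).** Set $\Pi_{J+1}=0$. The minimization in step 3 is diagonal. The coordinates of $\Pi_k-\Pi_{k+1}$ see only levels $0,\dots,k$, so they are constant on each level-$k$ window. We process such a window recursively:

1. Receive the right-hand side accumulated from the lower levels, restricted to $\Pi_k$, and add the terms of level $k$.
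2. On $\Pi_k-\Pi_{k+1}$, divide by $\eta+\gamma_0+\dots+\gamma_k$.
3. On $\Pi_{k+1}$, process the two windows of level $k+1$ in order and average their results.

This produces $\bar z_{k,w}$ at cost $O(c_k)$, apart from the recursive calls. There are $q2^k$ windows of level $k$.

**Proof of (c).** Replace $K_k$ by $\left[\begin{smallmatrix}0&K_k\\-K_k^\top&0\end{smallmatrix}\right]$. This preserves (1), and the inverse of the new sum contains $K^{-1}$ as a block. By (a), each application of Algorithm 1 to the current residual halves the error. ∎

### A.2 Proof of Theorem 2

**Proof of (a).** For $Z$ feasible in the relaxation, $\operatorname{trace}((S+\epsilon H)Z)\ge0$ reads
$$(1+\epsilon)\operatorname{trace}(MZ)\ge\operatorname{trace}\Lambda-\epsilon\operatorname{trace}D .$$
Since $F$ is a homogeneous quadratic and $\sum_ig_i=0$, we have $\operatorname{trace}\Lambda=2F(X)-\sum_ig_i^\top(t_i-t_1)$. Also, $\operatorname{trace}D=5dF(X)+dh\sum_i\|g_i\|$. Now (2) follows from $(1-\frac52d\epsilon)/(1+\epsilon)\ge1-3d\epsilon$.

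**Proof of (b).** The matrix $Z=I$ is strictly feasible, so there is an optimal dual multiplier $\Lambda'$ with $M-\Lambda'\succeq0$. Since $X^\top X$ is primal optimal, $X(M-\Lambda')=0$. This says that $\nabla_{R_i}F(X)=R_i\Lambda_i'$ for all $i$, so $\Lambda'=\Lambda$. ∎

### A.3 Proof of Theorem 3

**Proof of (a).** Draw $\omega$ uniformly from $[0,2^Jh)^d$. For $1\le k\le J$, let $p_i^k$ be the lower corner of the cell of the grid $\omega+2^kh\mathbb Z^d$ that contains $t_i$. Put $p_i^0=t_i$ and $p_i^{J+1}=t_1$. For $k\ge1$, let $\mathcal E_k$ consist of the edges with $p_i^k\ne p_j^k$.

The grids are nested, and hence so are the sets $\mathcal E_k$. Since $\|t_i-t_1\|\le\ell h\le2^Jh$, we have
$$\|p_i^k-p_i^{k+1}\|\le2\sqrt d\,2^kh\qquad(0\le k\le J). \tag{A.1}$$
An edge lies in $\mathcal E_k$ with probability at most $\sqrt d\,\|t_j-t_i\|/(2^kh)$. By Markov's inequality, $\sum_{k\ge1}2^k|\mathcal E_k|\le2\sqrt dJ\ell$ with probability at least $1/2$. We redraw $\omega$ until this holds.

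**Proof of (b).** For a field $p=(p_i)$ of points, define
$$(T[p]x)_e=x_i^\top(p_j-p_i),\qquad \Sigma[p](x)=\sum_e\tau_e\,r_e^\top x_ix_i^\top(p_j-p_i).$$
Both are linear in $p$ and vanish when $p$ is constant.

By definition, $\Lambda(x)=\sum_ix_i^\top\nabla_{R_i}F\,R_i^\top x_i$. The edge $e=(i,j)$ contributes $\kappa_eE_e(R_j+E_e)^\top+\tau_er_e(t_j-t_i+r_e)^\top$ to $\nabla_{R_i}F\,R_i^\top$, and it contributes $-\kappa_eE_eR_j^\top$ to $\nabla_{R_j}F\,R_j^\top$. Thus $\Lambda=\Lambda^\circ+\Sigma[t]$, where
$$\Lambda^\circ(x)=\sum_e\Big(\kappa_e\|E_e^\top x_i\|^2+\tau_e(r_e^\top x_i)^2+\kappa_e\big(x_i^\top E_eR_j^\top x_i-x_j^\top E_eR_j^\top x_j\big)\Big).$$

Set $T_k=T[p^k-p^{k+1}]$ and $\Lambda_k=\Sigma[p^k-p^{k+1}]$. At level $0$, add the map $x\mapsto(r_e^\top x_i)_e$ to $T_0$ and add $\Lambda^\circ$ to $\Lambda_0$. The sums telescope to $T$ and $\Lambda$. An edge outside $\mathcal E_k$ has $p_i^k=p_j^k$ and $p_i^{k+1}=p_j^{k+1}$, so it does not contribute to level $k$.

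**Proof of (c).** Suppose that $\|p_i\|\le sh$ for all $i$. Since
$$x_i^\top(p_j-p_i)=(x_j^\top p_j-x_i^\top p_i)-(x_j-x_i)^\top p_j$$
and $\tau_eh^2\le\kappa_e$, we obtain
$$\operatorname{dist}(T[p]x)\le sL(x)^{1/2}. \tag{A.2}$$

For every vector field $w$, we have $\sum_e\tau_er_e^\top(w_j-w_i)=-\sum_ig_i^\top w_i$. Taking $w_i=x_ix_i^\top p_i$ gives
$$\Sigma[p](x)=-\sum_ig_i^\top x_ix_i^\top p_i-\sum_e\tau_er_e^\top(x_jx_j^\top-x_ix_i^\top)p_j .$$
We use $\|x_jx_j^\top-x_ix_i^\top\|\le\|x_j-x_i\|(\|x_i\|+\|x_j\|)$ and the Cauchy–Schwarz inequality, both here and in $\Lambda^\circ$. The result is
$$\begin{aligned}|\Sigma[p](x)|&\le sh\sum_i\|g_i\|\|x_i\|^2+s\sqrt{2L(x)D(x)},\\ |\Lambda^\circ(x)|&\le D(x)+\sqrt{2L(x)D(x)} .\end{aligned} \tag{A.3}$$
In particular, $|\Sigma[p](x)|\le2sP(x)$ and $|\Lambda^\circ(x)|\le2P(x)$. Moreover, $\sum_e\tau_e(r_e^\top x_i)^2\le D(x)$. By (A.1), we may take $s=2\sqrt d\,2^k$ at level $k$, which proves (c).

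**Proof of (d).** Since $\sum_e\kappa_e\|E_e^\top x_i\|^2\le D(x)$, we have $M_R\preceq2L+2D$ and $L\preceq2M_R+2D$. ∎

### A.4 Proof of Theorem 4

We use two published results. Both hold with high probability, for a connected graph with $\bar m$ edges and arbitrary positive weights, and for $0<\theta\le1/2$.

- **Approximate Cholesky factorization [10].** In $\tilde O(\bar m\theta^{-2})$ operations, one obtains a triangular factorization, with that many nonzero entries, of a matrix that is $\approx_\theta$ the Laplacian. Hence, for a grounded Laplacian $P$, an invertible map $Y$ with $Y^\top PY\approx_\theta I$ can be applied at this cost. (Changing the ground only subtracts a constant from the potential.)
- **Approximate Schur complements [11, Section 2.2].** For any set of $k\ge1$ vertices, $\tilde O(\bar m\theta^{-2})$ operations give a Laplacian on that set which has $\tilde O(k\theta^{-2})$ edges and is $\approx_\theta$ the Schur complement onto the set.

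**Lemma 1.** On any weighted graph with $\bar m$ edges, there is a linear map $\Phi$ with $\|y-\partial\Phi y\|_w^2\le(1+\theta^2)\operatorname{dist}(y)^2$ for all $y$. It can be built and applied in $\tilde O(\bar m\log(2/\theta))$ operations.

*Proof.* First integrate $y$ along a maximum-weight spanning forest. The remainder vanishes on the forest, and on any other edge $e$ it is the signed sum of $y$ around the fundamental cycle of $e$. It is unchanged when a gradient is added to $y$. All edges of that cycle have weight at least $w_e$, so the remainder has norm at most $\bar m\operatorname{dist}(y)$.

Next, on each connected component, run $O(\log(2\bar m/\theta))$ Richardson steps preconditioned by [10] at constant accuracy. They reduce the gradient component of the remainder below $\theta\operatorname{dist}(y)$. ∎

The next two lemmas give nearly orthonormal coordinates that respect the levels. In both proofs, $\theta$ is a sufficiently small constant multiple of $1/(aJ)$.

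**Lemma 2.** In $\tilde O(N)$ operations, one can build an invertible map $Y$ with $\frac12I\preceq Y^\top PY\preceq2I$ such that, for each $k$, $(Yz)|_{\mathcal V_k}$ depends only on $z|_{\mathcal V_k}$ and costs $\tilde O(m_k)$ to compute.

*Proof.* Let $P_0=P$. Let $P_k'$ be the Schur complement of $P_k$ onto $\mathcal V_{k+1}$, with the ground retained, and let $P_{k+1}\approx_\theta P_k'$ have $\tilde O(m_{k+1})$ edges.

Given $x$ on $\mathcal V_{k+1}$, extend it by zero to $x^0$ on $\mathcal V_k$. In the graph of $P_k$, contract $\mathcal V_{k+1}$ into the ground. Apply Lemma 1 in the contracted graph to the edge field $\partial x^0$, and normalize the potential to vanish at the ground. Then $\operatorname{Ext}x=x^0-\Phi\partial x^0$ extends $x$, and $P_k(\operatorname{Ext}x)\le(1+\theta^2)P_k'(x)$. It therefore differs from the harmonic extension by a field of energy at most $\theta^2P_k'(x)$. For $x'$ supported on $\mathcal V_k\setminus\mathcal V_{k+1}$, it follows that
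$$P_k(x'+\operatorname{Ext}x)=e^{\pm O(\theta)}\big(P_k(x')+P_{k+1}(x)\big).$$

The principal submatrix of $P_k$ on $\mathcal V_k\setminus\mathcal V_{k+1}$ is a grounded Laplacian. Let $Y_k'$ be its factor from [10], and define
$$Y_kz=Y_k'\big(z|_{\mathcal V_k\setminus\mathcal V_{k+1}}\big)+\operatorname{Ext}Y_{k+1}\big(z|_{\mathcal V_{k+1}}\big).$$
By induction, $Y=Y_0$ satisfies $Y^\top PY\approx_{O(J\theta)}I$ and $(Yz)|_{\mathcal V_k}=Y_k(z|_{\mathcal V_k})$. Applying $Y_k$ costs $\sum_{j\ge k}\tilde O(m_j)=\tilde O(m_k)$. ∎

**Lemma 3.** In $\tilde O(N)$ operations, one can build a linear map $Wy=(\xi_0,\dots,\xi_J)$ on edge fields, with $\dim\xi_k=\tilde O(m_k)$, such that
$$\big|\|Wy\|^2-\operatorname{dist}(y)^2\big|\le\operatorname{dist}(y)^2/(2a).$$
If $y$ is supported on $\mathcal E_k$, then $\xi_0=\dots=\xi_{k-1}=0$ and $Wy$ costs $\tilde O(m_k)$ to compute.

*Proof.* We construct graphs $\mathcal G_k$ on $\mathcal V_k$, each consisting of $\mathcal E_k$ with weights $\tau$ and of $\tilde O(m_k)$ auxiliary edges. The graph $\mathcal G_0$ is the pose graph. Call the edges of $\mathcal G_k$ outside $\mathcal E_{k+1}$ *inner*. The auxiliary edges of $\mathcal G_{k+1}$ form a $\theta$-approximate Schur complement of the inner graph onto $\mathcal V_{k+1}$, computed on each component that meets $\mathcal V_{k+1}$.

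Given a field $y$ on $\mathcal G_k$, let $\phi$ be the potential that Lemma 1 assigns to its restriction to the inner graph. Let $y'=y-\partial\phi$. Define $\xi_k$ as the inner part of $y'$, scaled by the square roots of the weights. Pass to $\mathcal G_{k+1}$ the field $y^+$ that equals $y'$ on $\mathcal E_{k+1}$ and zero on the auxiliary edges.

On the inner graph, the gradient component of $y'$ has norm at most $\theta\|\xi_k\|$. Hence, for every potential $u$,
$$\|y'-\partial u\|_{\rm inner}^2=(1\pm\theta)\big(\|\xi_k\|^2+\|\partial u\|_{\rm inner}^2\big).$$
Add the terms on $\mathcal E_{k+1}$ and minimize over $u$, first outside $\mathcal V_{k+1}$. This gives
$$\operatorname{dist}_{\mathcal G_k}(y)^2=e^{\pm O(\theta)}\big(\|\xi_k\|^2+\operatorname{dist}_{\mathcal G_{k+1}}(y^+)^2\big).$$
Since $\mathcal G_{J+1}$ is empty, the norm bound follows. If $y$ is supported on $\mathcal E_k$, its inner part vanishes at all earlier levels, which therefore pass it on unchanged and can be skipped. ∎

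**Proof of (a).** Let $\bar A(x)=\min_uA(x,u)=B(x)+\operatorname{dist}(Tx)^2$. By (5),
$$\bar A(x)\ge a^{-1}\big(P(x)+\operatorname{dist}(Tx)^2\big).$$
Put $\hat B=Y^\top BY$, $\hat T=WTY$ and $\hat A=\hat B+\hat T^\top\hat T$. Lemmas 2 and 3 give
$$\tfrac12\bar A(Yz)\le\hat A(z)\le\tfrac32\bar A(Yz),\qquad \hat A(z)\ge\frac{\|z\|^2+\|\hat Tz\|^2}{4a}. \tag{A.4}$$

We apply Theorem 1(c) to the indefinite matrix
$$K=\begin{bmatrix}\hat B&\hat T^\top\\ \hat T&-I\end{bmatrix}.$$
Let $\Pi_k$ retain $z|_{\mathcal V_k}$ and $\xi_k,\dots,\xi_J$. Form $K_k$ from $Y^\top B_kY$ and $WT_kY$, and assign the block $-I$ to level $0$. By admissibility and the two lemmas, $K_k=\Pi_kK_k\Pi_k$, $\|K_k\|_2=O(2^k)$ and $c_k=\tilde O(m_k)$.

To bound $K^{-1}$, suppose that $K(z,\xi)=(b,b')$. Then $\xi=\hat Tz-b'$ and $\hat Az=b+\hat T^\top b'$, so
$$\hat A(z)\le\|b\|\|z\|+\|b'\|\|\hat Tz\| .$$
By (A.4), $\|z\|$, $\|\hat Tz\|$ and $\|\xi\|$ are all $O(\|b\|+\|b'\|)$. Thus $\|K^{-1}\|_2=O(1)$, and (1) holds with a constant parameter.

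Since $\sum_k2^kc_k=\tilde O(N)$, we can apply $K^{-1}$ to any inverse-polynomial accuracy in $\tilde O(N)$ operations. Its upper left block is $\hat A^{-1}$, and $\|\hat A\|_2=O(N^2)$. Averaging the computed block with its transpose gives a symmetric map within a factor 2 of $\hat A^{-1}$.

Finally, take $\Phi$ from Lemma 1 on the pose graph, normalized to vanish at pose 1. Substitute $x=Yz$ and $u=\Phi Tx+u'$. The potential $\Phi Tx$ differs from the optimal one by a field of energy at most $\operatorname{dist}(Tx)^2\le a\bar A(x)$. By the triangle inequality and (A.4), $A(x,u)$ is within constant factors of $\hat A(z)+\|\partial u'\|_\tau^2$. The second term is a grounded Laplacian.

We therefore have a symmetric preconditioner for $A$ with constant condition number and cost $\tilde O(N)$. A fixed number $O(\log(1/\delta))$ of Richardson steps defines the required symmetric map $G$.

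**Proof of (b).** Here $B=M_R+(2\mu D-\Lambda)/(1+2\mu)$. We assign the terms in $M_R$ and $D$ to level $0$, and Theorem 3 provides the decompositions. The hypothesis gives $A\succeq\frac\mu{1+2\mu}H\succeq\frac13H$. By Theorem 3(d), (5) then holds with constant 9. ∎

### A.5 Proof of Theorem 5

We use the following bound from [19]. For a positive semidefinite matrix of order $r$, $O(\delta^{-1/2}\log(r/p))$ Lanczos steps from a uniformly random unit vector give a Ritz value of at least $e^{-\delta}\lambda_{\max}$ with probability at least $1-p$.

**Proof of (a).** There are $O(\log N)$ rounds. Each applies $C$, $C^\top$ and $G$ a total of $\tilde O(\epsilon^{-1/2})$ times, at cost $\tilde O(N)$ per application.

**Proof of (b).** Let $\lambda=\min_vS(v)/H(v)$. Theorem 3(c) and (d) give $\Lambda\preceq a_02^{J+1}P\preceq\mu_0H$, so $\lambda\ge-\mu_0$.

Suppose that $\lambda\ge-\mu$ at the start of a round. Then Theorem 4 applies. With $\delta=\epsilon/12$, we have with high probability
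$$\vartheta:=w^\top CGC^\top w\ge\frac{e^{-2\delta}}{\lambda+2\mu}.$$
The vector $v=GC^\top w$ satisfies
$$(S+2\mu H)(v)\le e^\delta G^{-1}(v)=e^\delta\vartheta,\qquad H(v)=\|CGC^\top w\|^2\ge\vartheta^2 .$$
Therefore $S(v)/H(v)+2\mu\le e^{\epsilon/4}(\lambda+2\mu)$. If the round does not reject, then
$$\lambda+2\mu\ge(1-\epsilon/4)(2\mu-\epsilon/2)\ge2\mu-\epsilon\mu .$$
Thus $\lambda\ge-\epsilon\mu\ge-\mu/2$, which is the hypothesis of the next round. After the round with $\mu=1$, we have $\lambda\ge-\epsilon$. A union bound over the rounds and Theorem 2(a) complete the proof.

**Proof of (c).** The rejection test is evaluated on $S$ and $H$ themselves, so it cannot succeed when $S+\frac\epsilon2H\succeq0$. The last claim follows from Theorem 2(b). ∎

### A.6 Proof of Theorem 6

Fix a minimizer $X^*$ with $R_1^*=I$ and $t_1^*=0$. Put $s=\sqrt{2f^*}$ and $\nu=\Delta\sqrt\rho\,s\le\sqrt{2c}$. Implied constants depend only on $d$ and $\beta$, and $c$ is chosen small relative to them.

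For matrix fields with $U_1=0$, let $\|U\|_L^2=\sum_e\kappa_e\|U_j-U_i\|^2$. The definition of effective resistance and the product rule give
$$\max_i\|U_i\|\le\sqrt\rho\,\|U\|_L,\qquad \|UV\|_L\le2\sqrt\rho\,\|U\|_L\|V\|_L . \tag{A.5}$$

Suppose that an estimate $X$ has $2F(X)\le1/(4\rho)$. Then its edges have length at most $\beta+1$, so $N=O(m)$ and $\|t_i-t_1\|=O(\Delta)$. Apply (4) to each row of $U$. By (A.5), the terms $U_iE_e$ and $U_ir_e$ have total weighted norm at most $\frac12\|U\|_L$. Using (A.2) with $p=t-t_1$, we obtain
$$\tfrac12\|U\|_L\le\|\operatorname{res}_R(UR)\|\le\|\operatorname{res}(UR)\|\le O(\Delta)\|U\|_L, \tag{A.6}$$
where $\operatorname{res}_R$ is the rotational part of $\operatorname{res}$. In particular, (A.6) holds at $X^*$.

**Proof of (a).** At $X^*$, first-order optimality gives $g_i=0$ and $X^*S=0$. The rows of $X^*$ correspond to constant fields $x$, so we may assume $x_1=0$ when evaluating $S(v)$. Then
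$$D(x)\le5f^*\rho L(x)=O(\nu^2/\Delta^2)L(x).$$
By (A.3) with $p=t^*$, we have $|\Lambda(x)|=O(\nu)L(x)$. By (A.6), $M(v)\ge L(x)/4$. Hence $S(v)\ge L(x)/8$.

Theorem 2(a) with $\epsilon=0$ now gives exactness. Every estimate satisfies $F(X)-f^*=\frac12\operatorname{trace}(XSX^\top)$. For a minimizer, $R_iR_i^{*\top}$ is therefore constant, and the translations are then determined up to a common shift.

**Proof of (b).** *Initialization.* Propagating the rotation measurements along a spanning tree gives a rotational residual of norm at most $\operatorname{poly}(m)s$. Nonsingular block diagonally dominant systems can be solved in nearly-linear time to inverse-polynomial relative error in the energy norm [9]. Correcting the tree estimate with such a solve gives matrices $\bar R_i$ with $\bar R_1=I$ and $\|\operatorname{res}_R(\bar R)\|\le2s$.

By (A.6), $\|\bar RR^{*\top}-I\|_L\le6s$. By (A.5), each $\bar R_i$ is then within $1/2$ of a rotation. The polar factor is 2-Lipschitz on such matrices [21], and it commutes with right multiplication by rotations. The polar factors $R^{(0)}$ therefore satisfy
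$$\|\operatorname{res}_R(R^{(0)})\|\le4s,\qquad \|R^{(0)}R^{*\top}-I\|_L\le10s,\qquad \|\operatorname{res}(R^{(0)})\|=O(\Delta s).$$
With translations from Lemma 1, we obtain an estimate $X^{(0)}$ with $F(X^{(0)})=O(\nu^2/\rho)$. So (A.6) holds at $X^{(0)}$ as well.

*Convergence.* By (A.5), the norm $2\sqrt\rho\,\|\cdot\|_L$ is submultiplicative. The logarithm series gives $R^*=e^{\Omega^*}R^{(0)}$ with $\|\Omega^*\|_L=O(s)$. For $\|\Omega\|_L=O(s)$, the exponential series gives
$$\begin{aligned}\|e^\Omega-I-\Omega\|_L&=O(\sqrt\rho\,s^2),\\ \|\exp'(\Omega)V-V\|_L&=O(\sqrt\rho\,s)\|V\|_L,\\ \|\exp''(\Omega)[V,V]\|_L&=O(\sqrt\rho)\|V\|_L^2 .\end{aligned}$$
Write $\|\Omega\|_Q=Q(\Omega)^{1/2}$. The first estimate and (A.6) show that $\|\operatorname{res}((I+\Omega^*)R^{(0)})\|\le2s$. The first step of (6) minimizes $\|\operatorname{res}((I+\Omega)R^{(0)})\|$. By orthogonality, it lands within $2s$ of $\Omega^*$ in the $Q$-norm.

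On the ball $\|\Omega-\Omega^*\|_Q\le3s$, we have $\|\Omega\|_L=O(s)$ and $\|\operatorname{res}(e^\Omega R^{(0)})\|\le6s$. Hence
$$\begin{aligned}\nabla^2\varphi(\Omega)[V,V]&=\big\|\operatorname{res}\big((\exp'(\Omega)V)R^{(0)}\big)\big\|^2+\big\langle\operatorname{res}(e^\Omega R^{(0)}),\operatorname{res}\big(\exp''(\Omega)[V,V]R^{(0)}\big)\big\rangle\\&=(1\pm O(\nu))\,Q(V).\end{aligned}$$
Since $\nabla\varphi(\Omega^*)=0$, each later step at least halves the distance to $\Omega^*$. If every step is computed with $Q$-norm error at most $\zeta s$, where $\zeta\le1/2$, then
$$\|\Omega^{(k)}-\Omega^*\|_Q\le(2^{2-k}+2\zeta)s\qquad(k\ge1).$$

*Cost.* The form $Q$ is the minimum over $u$ of
$$\|\operatorname{res}_R(\Omega R^{(0)})\|^2+\big\|(\Omega_iR_i^{(0)}\tilde t_e)_e-\partial u\big\|_\tau^2 .$$
This form is admissible, with $P=L$ grounded at pose 1. Indeed, its first term lies between $L/4$ and $9L/4$ and is assigned to level $0$. The coupling is decomposed row by row as in Appendix A.3, using (A.2), and the remainder $(\Omega_ir_e)_e$ has norm at most $\frac12\|\Omega\|_L$. Theorem 4(a) therefore applies $Q^{-1}$, which is the upper left block of the inverse.

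The gradient $\nabla\varphi$ requires one projection away from the gradient fields, which Lemma 1 computes to any relative accuracy. All residuals along the iteration have norm $O(\Delta s)$, and all maps involved have norm at most $\operatorname{poly}(m)$. So each step costs $\tilde O(m)$, up to powers of $\log(1/\zeta)$.

Recover the final translations with Lemma 1. For any fixed exponent $b$, after $O(\log(m/\epsilon)+\log(2+1/f^*))$ steps we obtain
$$\|X-X^*\|\le\epsilon\min\{1,f^*\}(2m)^{-b}. \tag{A.7}$$
The number of steps can be set in advance, because $f^*\le F(X^{(0)})=O(\Delta^2f^*)$. With $S$ taken at $X^*$, we have $F(X)-f^*=\frac12\operatorname{trace}\big((X-X^*)S(X-X^*)^\top\big)$. A large enough $b$ therefore proves (b).

**Proof of (c).** Near $X^*$, the multipliers $\Lambda$ and the gradients $g_i$ are Lipschitz in $X$ with constant $\operatorname{poly}(m)$. For large enough $b$, (A.7) shows that each block of $\Lambda$ is within $\epsilon F(X)/(2n)$ of its value at $X^*$, and that the term subtracted in (2) is at most $\epsilon F(X)$. By (a), $S+\frac\epsilon2D\succeq0$ at $X$. Since $N=O(m)$ at $X$, Theorem 5 completes the proof. ∎
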